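\documentclass[letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}

\title{Age-Optimal UAV Scheduling with Battery Recharging: A Simpler Proof of NP-Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the scheduling of a rechargeable UAV that carries data from sensor nodes (SNs) to a base station, where the goal is to minimize the average cost of age of information (AoI) over a finite horizon. Ahani, Yuan, and Zhao proved that this problem is NP-hard. We give a simpler reduction, which adds no vertex to the input graph and needs no case analysis. Next, for their symmetric scenario with any given departure times, we give a short proof that it is optimal always to visit an SN of largest AoI. Finally, we show that the general problem remains NP-hard when the cost is the AoI itself.
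\end{abstract}

\section{Introduction}
\subsection{Motivations}
When sensor nodes (SNs) cannot reach a base station (BS) by radio, a UAV can ferry their data. The route then determines how stale the data at the BS are. Staleness is measured by the age of information (AoI), that is, the time since the newest delivered sample was taken~\cite{kaul}. Ahani, Yuan, and Zhao~\cite{ahani} formulated age-optimal UAV scheduling (AUS), in which the UAV chooses which SNs to visit, when to return, and how long to recharge. Their main theorem states that AUS is NP-hard.

The works~\cite{liu,tripathi,lin,basilico,pasqualetti} connect related problems to Hamiltonian paths and tours. In~\cite{liu}, the best single flight through all SNs is characterized as a shortest Hamiltonian path, with stage weights in the case of average AoI. In~\cite{tripathi}, minimizing long-run average AoI on a graph is proved NP-hard when samples are relayed without delay. In~\cite{lin}, the UAV repeats one tour that visits each SN once. Minimizing the maximum AoI is proved NP-hard there by adding a server to an instance of Hamiltonian path and identifying the oldest packet. In~\cite{basilico} and~\cite{pasqualetti}, hardness of robot patrolling is derived from the Hamiltonian circuit and traveling salesman problems, respectively.

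None of these models lets the UAV choose when to return with part of the data, and the only hardness proof for AUS known to us is that of~\cite{ahani}. It attaches a new vertex, the BS, to an instance of Hamiltonian path with $S$ vertices, and uses travel times $4$, $8$, and $16$. A cost threshold $4S+13$ and a horizon $4S+14$ are fitted between the return time of the intended tour and those of its competitors. Three kinds of competitor are then excluded in turn: those that miss an SN, repeat an SN, or use a non-edge. We show that the added vertex, its separate distance scale, and the three cases are all unnecessary.

\subsection{Contributions}
Our results concern the complexity analysis of AUS.
\begin{itemize}
\item We reprove its NP-hardness~\cite[Theorem~1]{ahani} by counting the legs of one closed walk. The idea of using the cost function as a deadline comes from~\cite{ahani}. Encoding a graph by distances $1$ and $2$ is the textbook reduction to the traveling salesman problem~\cite{garey}, and is also used in~\cite{lin}. The simplification comes from placing the BS at a vertex of the input graph, so that delivering the data closes the cycle.
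\item For the symmetric scenario with any given departure times, we prove optimality of the largest-AoI rule~\cite[Theorem~3]{ahani} without integrals or an exchange argument. This also repairs a step of the original proof. Our argument is a deterministic form of the comparison of sorted age vectors in~\cite{sun,bedewy}.
\item By a separate reduction, we prove that AUS is strongly NP-hard even when the cost is the AoI itself, a case not covered in~\cite{ahani}.
\end{itemize}
The three proofs are independent. They use no outside result except the NP-completeness of the Hamiltonian cycle and Hamiltonian path problems in undirected graphs~\cite{garey}.

\section{System Model}
We use the model of~\cite{ahani}. The SNs form the set $\mathcal{S}=\{1,\dots,S\}$, the BS has index $0$, and $\mathcal{S}^+=\mathcal{S}\cup\{0\}$. A \emph{leg} is a direct flight between distinct locations $i,j\in\mathcal{S}^+$. It takes time $t_{ij}>0$ and energy $b_{ij}$, data collection included. The battery has capacity $B$, and its level may never become negative. At the BS, the UAV may wait and recharge according to a function $g(\cdot)$.

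On reaching an SN, the UAV obtains a sample stamped with the current time. On reaching the BS, it delivers its samples. A \emph{trip} lasts from a departure from the BS to the next return. Let $u(s,t)$ be the newest timestamp of SN $s$ held by the BS at time $t$, so that the AoI is $a(s,t)=t-u(s,t)$. Initially, the UAV is at the BS with a full battery, and $u(s,0)=0$ for all $s$. Given a horizon $T$ and nondecreasing cost functions $f_s$, AUS asks for a schedule minimizing
\begin{equation}
C=\frac{1}{ST}\sum_{s\in\mathcal{S}}\int_0^T f_s\big(a(s,t)\big)\,dt.
\end{equation}

\section{Complexity Analysis}
\begin{theorem}\label{thm:main}
AUS is NP-hard.
\end{theorem}

\begin{proof}
Take a graph $G$ with $n\ge3$ vertices. Let one vertex be the BS and the others the SNs. Set $t_{ij}=b_{ij}=1$ on the edges of $G$ and $t_{ij}=b_{ij}=2$ on the non-edges, and let
\begin{equation}
B=T=n+1,\qquad f_s(x)=\max\{0,x-n\}.
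\end{equation}
We claim that $C=0$ is achievable if and only if $G$ has a Hamiltonian cycle.

Flying a Hamiltonian cycle from time $0$ uses energy $n$ and delivers, at time $n$, a timestamp of at least $1$ for every SN. Thus no AoI exceeds $n$ during $[0,n+1]$, and $C=0$.

Conversely, let $C=0$. Until its first delivery, an SN has AoI $t$ at time $t$, which incurs cost as soon as $t>n$. So every SN has a delivery by time $n$, and by then the UAV has flown a closed walk through all $n$ vertices. This walk has at least $n$ legs, each taking time at least $1$. It therefore has exactly $n$ legs, each taking time $1$, and is a Hamiltonian cycle of $G$.
\end{proof}

\begin{remark}
The reduction retains the consequences of the one in~\cite{ahani}. All SNs share one cost function, $g$ is arbitrary, and all numbers are at most $n+1$, so the hardness is strong. Since zero cost is separated from positive cost, no polynomial-time algorithm has a finite approximation ratio unless $\mathrm{P}=\mathrm{NP}$. In addition, the travel times now satisfy the triangle inequality.

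The proof uses only that $t_{ij}=b_{ij}\ge1$, with equality exactly on the edges. Hence it also applies to Euclidean distances in a grid graph, whose vertices are finitely many points of $\mathbb{Z}^2$ and whose edges are the pairs at distance $1$. The Hamiltonian cycle problem is NP-complete for these graphs~\cite{itai}, so AUS is NP-hard in the Euclidean plane as well.
\end{remark}

We turn to the symmetric scenario of~\cite{ahani}.

\begin{definition}
An instance of \emph{symmetric AUS} (S-AUS) has $t_{0s}=t_{s0}=r$ and $f_s=f$ for all $s\in\mathcal{S}$, and a full battery lasts for $2r$ units of flight time.
\end{definition}

Every trip of S-AUS visits one SN and uses a full battery. Whether a sequence of departure times is feasible therefore does not depend on the destinations.

\begin{theorem}\label{thm:sym}
In S-AUS, fix any feasible departure times $d_1<\dots<d_M$. Sending each trip to an SN of largest AoI minimizes $\sum_s f(a(s,t))$ at every time $t$, and hence minimizes $C$, among all schedules with these departure times.
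\end{theorem}

\begin{proof}
Whatever its destination, trip $k$ delivers the timestamp $d_k+r$ at time $d_k+2r$. List the $S$ initial timestamps, followed by $d_1+r,\dots,d_M+r$. This list is nondecreasing. After $k$ deliveries, under any schedule, the BS holds $S$ of its first $S+k$ entries. The stated rule always overwrites a smallest entry held, so by induction it holds the last $S$ of them. As $f(t-u)$ is nonincreasing in $u$, no other choice of $S$ of these entries costs less.
\end{proof}

In particular, any schedule can be made to follow the rule without increasing its cost. We do not address how to choose the departure times.

\begin{remark}
The proof in~\cite{ahani} redirects the first trip that violates the rule and keeps all later destinations. This step can increase the cost. Take $S=2$, $r=1$, $f(x)=x$, instantaneous recharging, and departures at times $0,2,4$. The step turns the destinations $(1,1,2)$ into $(1,2,2)$. The total AoI falls by $1$ on $[4,6)$ but rises by $2$ from time $6$ onward, which is a net loss for $T>7$. Theorem~\ref{thm:sym} shows that the rule is nevertheless optimal.
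\end{remark}

Both Theorem~\ref{thm:main} and the reduction in~\cite{ahani} tailor the cost function to the size of the graph. A little more work shows that the hardness does not depend on this freedom.

\begin{theorem}\label{thm:linear}
AUS is strongly NP-hard even if $f_s(x)=x$ for all $s$, the travel times are metric, and all SNs are at the same travel time from the BS.
\end{theorem}

\begin{proof}
Take a graph $G$ on $\mathcal{S}$, and let $m=S-1\ge1$. Between SNs, set $t_{ij}=2$ on the edges and $t_{ij}=3$ on the non-edges. Set $t_{0s}=t_{s0}=3m$, $b_{ij}=t_{ij}$ for all pairs, and $B=T=12m$. These travel times are metric, and all numbers are $O(S)$. We claim that $C\le14m/3$ is achievable if and only if $G$ has a Hamiltonian path.

A trip takes time at least $6m$, so the UAV returns at most once strictly before $T$. If it does not, then $C=6m$. Otherwise, let $D\in[6m,12m)$ be the time of this return. Let $z_0\ge\dots\ge z_m$ be the timestamps held by the BS after it, and let $\bar z$ be their mean. The mean AoI is $t$ on $[0,D)$ and $t-\bar z$ on $[D,T)$, so
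\begin{equation}\label{eq:cost}
C=6m-\frac{(12m-D)\,\bar z}{12m}.
\end{equation}
The last leg takes time $3m$, and visits to different SNs are at least $2$ time units apart. Hence
\begin{equation}\label{eq:stamps}
z_j\le D-3m-2j,\qquad j=0,\dots,m.
\end{equation}
This also covers the zero timestamps of unvisited SNs, because the right-hand side is at least $m$. Averaging gives $\bar z\le D-4m$. Since $(12m-D)(D-4m)=16m^2-(D-8m)^2$, we obtain from~\eqref{eq:cost} that
\begin{equation}
C\ge\frac{14m}{3}+\frac{(D-8m)^2}{12m}.
\end{equation}

Thus $C\le14m/3$ holds exactly when $D=8m$ and all inequalities~\eqref{eq:stamps} are tight. In that case the $S$ SNs are sampled at times $3m,3m+2,\dots,5m$. Only an edge of $G$ can be flown in time $2$, so their order is a Hamiltonian path. Conversely, a trip that leaves at time $0$ and follows a Hamiltonian path is feasible, yields these timestamps, and returns at time $8m$.
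\end{proof}

These instances meet every condition of S-AUS except the one on the battery, and they remain hard if the departure is fixed at time $0$. The battery condition is therefore essential to the easy choice of route in Theorem~\ref{thm:sym}.

\section{Conclusion}
With the BS placed at a vertex of the input graph, NP-hardness of AUS follows from the fact that a closed walk through $n$ vertices has at least $n$ legs. Ordering the timestamps gives two further short proofs: the largest-AoI rule is optimal in S-AUS for any given departure times, and general AUS is strongly NP-hard even for plain average AoI.

\end{document}
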